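# A Note on the Computational Phase Transition of Nonlocal Prior Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the model posterior of a nonlocal prior can be explored by local moves. For the kernel $\exp\{-(\tau/\beta^2)^\zeta\}$ and the usual model priors, the add–delete–swap sampler mixes in polynomial time if the sparse condition number is below $2+1/\zeta$. Above this value there are designs on which every local sampler is slower than enumeration, although the posterior is consistent. The critical value is 3 for the product inverse moment prior and 4 for its scale mixture, and it does not depend on $\tau$. For Gaussian random designs, the transition occurs at an explicit bound on the model size.

## 1 Introduction

This note concerns the computational cost of Bayesian variable selection in high dimensional generalized linear models. Given an $n\times p$ matrix $X$, the responses are independent with densities
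$$c(y_i)\exp\{y_i\theta_i-b(\theta_i)\},\qquad \theta=X\beta .$$
The true coefficient vector $\beta_0$ has support $J_0$ of size $s$. The search for $J_0$ is confined to models with at most $q$ variables, where

**(A1)** $s+1=o(q)$ and $q\le p/2$.

Nonlocal priors, whose densities vanish at zero, go back to Johnson and Rossell (2010). Johnson and Rossell (2012) introduced the product inverse moment prior (piMOM), and Shin, Bhattacharya and Johnson (2018) proved its selection consistency when $p$ is much larger than $n$. Bian and Wu (2017) mixed piMOM over its scale to obtain a prior, spiMOM, that is less sensitive to its hyperparameter. They treated both priors as members of a family indexed by a kernel exponent $\zeta$. Like Rossell and Telesca (2017), they also described the many modes that such priors create within each model.

A consistent posterior is useful only if it can be explored. This is done by adding, deleting and swapping variables, and for nonlocal priors the evidence that these searches work has been numerical (Johnson, 2013; Shin et al., 2018). For the $g$-prior, Yang, Wainwright and Jordan (2016) proved rapid mixing; see also Zhou et al. (2022) and Chang and Zhou (2024). Their theorem allows any positive restricted eigenvalue, provided that the penalty, the signals and $q$ are large enough. The penalty may be supplied by increasing $g$. We know of no corresponding theorem for nonlocal priors.

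We show that nonlocal priors behave differently. Each kernel has a finite critical condition number, which we find exactly, and increasing the hyperparameter does not move it. The proofs treat the exact marginal likelihoods, without Laplace approximation.

## 2 Main Results

### 2.1 Set up and notation

Fix $r,\zeta>0$. Within a model $J$, the coefficients are independent with density
$$\pi(\beta_j)\propto|\beta_j|^{-(r+1)}\exp\{-(\tau/\beta_j^2)^{\zeta}\},$$
where $\tau$ may depend on $n$. The choice $\zeta=1$ is piMOM, and $\zeta=1/2$ is spiMOM. Write $\ell$ for the log-likelihood and $\mathcal H_J$ for its negative Hessian in the coordinates $J$. For a constant $\kappa\ge1$ we assume

**(B)** If $|J|\le q+s$ and $\beta$ is supported on $J$, then $\mathcal H_J(\beta)$ has diagonal entries at most $nc_U$ and eigenvalues at least $nc_U/\kappa$.

Here $c_U>0$ may vary with $n$. Condition (B) follows from condition (B1) of Bian and Wu at order $q+s$. Like that condition it is global in $\beta$, which is restrictive for non-Gaussian responses. In a Gaussian model with standardized columns, the best $\kappa$ is the reciprocal of the smallest sparse eigenvalue of $X^TX/n$.

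The prior determines a length and an evidence scale,
$$h=\Big(\frac{2\zeta\tau^\zeta}{nc_U}\Big)^{1/(2+2\zeta)},\qquad N=nc_Uh^2 .$$
The coefficient of a false variable has modes at distance of order $h$ from zero, and its log Bayes factor is of order $-N$. For fixed $\tau$ and $c_U$, the pair $(h,N)$ has order $(n^{-1/4},n^{1/2})$ under piMOM and $(n^{-1/3},n^{1/3})$ under spiMOM. We assume

**(A2)** $s+\log p=o(N)$.

**(C)** $\sum_{j\in J_0}(h/|\beta_{0j}|)^{2+4\zeta}\to0$.

The model prior is supported on $|J|\le q$. For a constant $\rho\ge0$, it satisfies
$$\log(\pi_J/\pi_{J\cup\{j\}})=(\rho+o(1))N\quad\text{uniformly over } |J|<q,\ j\notin J.\tag{1}$$
By (A2), the uniform prior, the beta-binomial prior and the priors $\pi_J\propto p^{-A|J|}$ with fixed $A$ all have $\rho=0$. We write $\Pi(J)$ for the posterior probability of $J$, and $E_J$ for posterior expectation within $J$.

The *add–delete–swap sampler* stays put with probability $1/2$. With probability $1/4$ it proposes to flip the inclusion of a uniformly chosen variable. With probability $1/4$ it proposes to exchange a uniformly chosen pair $i\in J$, $j\notin J$, if there is one. A proposal $J'$, called a neighbor of $J$, is accepted with probability $\min\{1,\Pi(J')/\Pi(J)\}$.

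Our lower bounds cover a wider class. A Markov chain is *$\epsilon$-local* if its state includes a model, its invariant distribution has model marginal $\Pi$, and each step changes the inclusion of at most $\epsilon q$ variables. The usual Gibbs, informed and reversible jump samplers are of this kind. The mixing time $t_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of the invariant distribution from every start.

We first record that the statistical problem has no transition in $\kappa$.

**Proposition 1.** *Assume (A1) and (A2).*

*(a) If (B) and (C) hold, with any $\kappa$, then $\Pi(J_0)\to1$ in probability.*

*(b) Consider the Gaussian model with unit variance, $c_U=1$ and $q\log p=o(n)$. Let all nonzero coefficients equal $ah$, where $a\ge1$ and $sa^{-2-4\zeta}\to\infty$. For every $\kappa>1$ there are designs satisfying (B) on which $\Pi(J_0)\to0$ in probability.*

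Thus the signal size $hs^{1/(2+4\zeta)}$ in (C) is of the order already needed for consistency.

### 2.2 The critical condition number and asymptotic results

Put $\alpha=\zeta/(1+\zeta)$, and let $\kappa_*$ be the unique positive solution of
$$\kappa_*=2+\frac1\zeta+2\rho\,\kappa_*^{\alpha}.\tag{2}$$
For the usual model priors, $\kappa_*=2+1/\zeta$. This constant arises from the following lemma, which says that a variable resisting deletion must have a large coefficient.

**Lemma 1.** *Assume (B) and $N\to\infty$, and let $u_*=\kappa_*^{1/(2+2\zeta)}$. For every $a\in(0,u_*)$ there is $\eta\in(0,1)$ with the following property for large $n$. If $j\in J$ and $\Pi(J\setminus\{j\})\le e^{\eta N}\Pi(J)$, then*
$$E_J\big[(1+|\beta_j/h|^{-2-4\zeta})\,\mathbf 1\{|\beta_j|\le ah\}\big]\le e^{-\eta N}.$$

**Theorem 1.** *Assume (A1), (A2), (B) and (C), with $\kappa<\kappa_*$. There are constants $\eta,C>0$ such that, with probability tending to one, every model $J\ne J_0$ has a neighbor $J^+$ with $\Pi(J^+)\ge e^{\eta N}\Pi(J)$. Moreover, the add–delete–swap sampler has spectral gap at least $1/(16pq)$, and*
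$$t_{\rm mix}\le Cpq\,\big(Nq+nc_U\|\beta_0\|_1^2\big).\tag{3}$$

**Theorem 2.** *Let $\kappa>\kappa_*$. Consider the Gaussian model with unit variance and $c_U=1$, and assume (A1), (A2) and $q\log p=o(n)$. There are constants $\epsilon,c>0$ and designs satisfying (B), not depending on $\tau$, for which the following hold with probability tending to one.*

*(a) Under (C), every $\epsilon$-local chain has $t_{\rm mix}\ge e^{cNq}$.*

*(b) If $s\to\infty$ and all nonzero coefficients equal $q^2h$, then the add–delete–swap sampler started at the empty model does not visit $J_0$ in its first $e^{cNq}$ steps.*

**Remark 1.** There are only $e^{o(Nq)}$ models, so the chains in Theorem 2 are slower than enumeration. They are trapped by a block of false variables whose columns partly cancel. The prior keeps the coefficients of these variables away from zero. Deleting one saves its prior penalty but spoils the cancellation. Both effects are proportional to $N$, which is why $\tau$ does not appear in (2).

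The transition also occurs for independent Gaussian covariates. Define $I(x)=(x-1-\log x)/2$ for $0<x\le1$.

**Theorem 3.** *Consider the Gaussian model with unit variance and independent $N(0,1)$ entries in $X$. Assume (A1), (A2) and (C) with $c_U=1$, and suppose that*
$$q=o(p),\qquad q\log(p/q)/n\to\delta\in(0,\infty).$$
*Then $\Pi(J_0)\to1$ in probability. Let $\delta_*=I(1/\kappa_*)$. With probability tending to one:*

*(a) if $\delta<\delta_*$, the conclusions of Theorem 1 hold;*

*(b) if $\delta>\delta_*$, every $\epsilon$-local chain has $t_{\rm mix}\ge e^{cNq}$, for some constants $\epsilon,c>0$.*

**Remark 2.** For $\rho=0$ the two priors compare as follows.

| Prior | $\kappa_*$ | $\delta_*$ | Signal scale in (C) |
|---|---|---|---|
| piMOM | 3 | $\frac12\log3-\frac13\approx0.216$ | $hs^{1/6}$ |
| spiMOM | 4 | $\log2-\frac38\approx0.318$ | $hs^{1/4}$ |

Scale mixing therefore enlarges the class of tractable designs. At equal $N$, it pays for this with a stronger signal requirement. Equation (2) also gives a remedy for any bounded $\kappa$: use a model prior with $\rho>(\kappa-2-1/\zeta)/(2\kappa^\alpha)$. By Theorem 2, this bound cannot be lowered.

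**Remark 3.** Bound (3) counts steps, and each step evaluates a marginal likelihood that is a sum over $2^{|J|}$ orthants. This sum can be avoided by attaching a sign to every selected variable. The first assertion of Theorem 1 holds for signed models as well. Each signed marginal likelihood is a log-concave integral, to which the algorithms of Lovász and Vempala (2006) apply. We verify both claims in Section 3.4.

## 3 Proofs

### 3.1 Preliminaries

Constants $c,C>0$ may change from line to line, and all $o(\cdot)$ terms are uniform over models. Put
$$u=\beta/h,\quad u^0=\beta_0/h,\quad v=u-u^0,\quad L(u)=-\ell(hu)/N,\quad g=\nabla L(u),\quad z=\nabla L(u^0).$$
On supports of size at most $q+s$, the Hessian of $L$ has diagonal entries at most 1 and eigenvalues at least $1/\kappa$. Let $Q(v)=L(u)-L(u^0)-z^Tv$.

The prior density of $u_j$ is
$$f(t)=C_N|t|^{-r-1}e^{-NK(t)},\qquad K(t)=|t|^{-2\zeta}/(2\zeta),$$
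where $C_N$ is a constant multiple of $N^{r/(2\zeta)}$. Its scaled score is
$$\omega(t)=\frac{f'(t)}{Nf(t)}=\operatorname{sign}(t)|t|^{-1-2\zeta}-\frac{r+1}{Nt}.$$
The marginal likelihood is $M_J=\int e^{-NL(u)}\prod_{j\in J}f(u_j)\,du_J$. For a given $J$, write $T=J\setminus J_0$, $m=|T|$ and $D=J_0\setminus J$.

For $j\in J_0$, let $\sigma_j=\sup\{|\omega(t)|:|t|\ge|u_j^0|/2\}$. Conditions (A2) and (C) give $\sum_j\sigma_j^2\to0$ and $\min_j|u^0_j|\to\infty$.

The exponential family moment generating function and (B) give $Ee^{tz_j}\le e^{t^2/(2N)}$. Hence, by (A2), $\|z_{J_0}\|_2+\|z\|_\infty=o(1)$ on an event of probability tending to one. We work on this event. For $v$ supported on $J\cup J_0$, it implies
$$|z^Tv|\le o(1)(1+\sqrt m)\|v\|\le o(1)(\|v\|^2+1+m).\tag{4}$$

The posterior density within $J$ vanishes smoothly on the coordinate hyperplanes and has Gaussian tails. Integration by parts gives, for $j\in J$ and any constant $t$,
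$$E_J[(u_j-t)g_j]=E_J[(u_j-t)\omega(u_j)]+1/N.\tag{5}$$
In particular, $E_Jg_j=E_J\omega(u_j)$ and $E_J[u_jg_j]\ge-r/N$.

**Lemma 2.** *There is a constant $\gamma_0$ such that the following hold for large $n$, whenever $j\notin J$ and $\gamma=|E_Jg_j|\ge\gamma_0$. If $|J|<q$, adding $j$ multiplies $\Pi$ by at least $e^N$. If $j\in J_0$, the same is true of exchanging $j$ with any $i\in J$ that has $E_Ju_i^2\le\gamma^2/16$.*

*Proof.* Set $u_i$ to zero and $u_j$ to $t$. By the Hessian bound, the resulting change $\Delta L$ is at most $-u_ig_i+tg_j+u_i^2+t^2$. Since $f$ integrates to one, the exchanged model $J'$ satisfies
$$\frac{M_{J'}}{M_J}=\int f(t)\,E_Je^{-N\Delta L}\,dt\ge e^{-r}\int f(t)\exp\{-N(tE_Jg_j+t^2+E_Ju_i^2)\}\,dt,$$
by Jensen's inequality. Restrict the integral to $\gamma/4\le|t|\le\gamma/2$, with the sign of $t$ opposite to that of $E_Jg_j$. For $\gamma\ge4$ this interval has prior mass at least $\gamma^{-r-1}e^{-NK(1)}$. The ratio is therefore at least $e^{-r}\gamma^{-r-1}\exp\{N(\gamma^2/8-K(1))\}$. The same bound holds for an addition, with the terms in $u_i$ omitted. Now use (1). ∎

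Define
$$F(\lambda)=\inf_{t>0}\{\lambda t^2/2+K(t)\}=\lambda^\alpha/(2\alpha).$$

**Lemma 3.** *Assume (C).*

*(a) Suppose $\lambda_j\in[0,1]$ and $2Q(v)\ge\sum_{j\in T}\lambda_jv_j^2$ for all $v$ supported on $J\cup J_0$. Then*
$$\frac1N\log\frac{\Pi(J)}{\Pi(J_0)}\le-\sum_{j\in T}\{\rho+F(\lambda_j)\}-|D|+o(1)(1+m).$$

*(b) Suppose $J\supseteq J_0$, $\lambda\in[1/\kappa,1]$ and $2Q(t\mathbf 1_T)\le\lambda mt^2$ for all $t$. Then*
$$\frac1N\log\frac{\Pi(J)}{\Pi(J_0)}\ge-m\{\rho+F(\lambda)\}-o(1)(1+m).$$

*Proof.* We compare each marginal likelihood with
$$\bar M=e^{-NL(u^0)}\prod_{j\in J_0}N^{-1/2}f(u_j^0).$$

For (a), fix $\varepsilon\in(0,1)$ and put $\varepsilon'=\varepsilon/(8\kappa)$. Combining the hypothesis with $Q(v)\ge\|v\|^2/(2\kappa)$ and (4) gives
$$L(u)-L(u^0)\ge\frac{1-\varepsilon}2\sum_{j\in T}\lambda_ju_j^2+2\varepsilon'\|v_{J_0}\|^2-o(1)(1+m).$$
The resulting bound on $M_J/\bar M$ factorizes over coordinates.

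For $j\in T$, split $K$ into $(1-\varepsilon)K$ and $\varepsilon K$. The factor is at most $\varepsilon^{-r/(2\zeta)}e^{-(1-\varepsilon)NF(\lambda_j)}$.

For $j\in J\cap J_0$ we have
$$N^{-1}\log\{f(u_j)/f(u^0_j)\}\le\varepsilon'v_j^2+\sigma_j^2/(4\varepsilon').$$
Indeed, the left side is at most $\sigma_j|v_j|$ when $|u_j|\ge|u_j^0|/2$. Otherwise it is at most $o(1)(u_j^0)^2$, while $v_j^2\ge(u_j^0)^2/4$. These coordinates together contribute at most $C^se^{CN\sum\sigma_j^2}=e^{o(N)}$.

For $j\in D$, the factor is $N^{1/2}e^{-2\varepsilon'N(u_j^0)^2}/f(u_j^0)\le e^{-(\rho+2)N}$.

For (b), let $t=\lambda^{-1/(2+2\zeta)}$, which attains $F(\lambda)$. Restrict the integral defining $M_J$ to the cube of side $N^{-1/2}$ centered at $u^0+t\mathbf 1_T$, and apply Jensen's inequality. The average of $L$ over the cube exceeds its central value by at most $|J|/(24N)$. The log prior of the true coordinates varies by at most $\sqrt N\sum_j\sigma_j=o(N)$. Each false coordinate has log prior $-NK(t)+o(N)$. Thus
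$$\log(M_J/\bar M)\ge-NmF(\lambda)-o(N)(1+m).$$

Taking $J=J_0$ in both bounds gives $M_{J_0}=\bar Me^{o(N)}$. The lemma follows from (1), since $\varepsilon$ is arbitrary. ∎

### 3.2 Proof of Proposition 1

Lemma 3(a) with $\lambda_j=1/\kappa$ gives $\Pi(J)/\Pi(J_0)\le e^{-cN|J\triangle J_0|}$. The sum over $J\ne J_0$ is at most $(1+e^{-cN})^p-1\to0$. This proves (a).

For (b), let the columns of $X/\sqrt n$ in $J_0$ be orthonormal. Let one further unit column, indexed by $j$, have inner product $(1-1/\kappa)/\sqrt s$ with each of them. Choose the other columns orthogonal to these, with eigenvalues in $[1/\kappa,1]$ on supports of size $2q$. A rescaled Gaussian matrix provides such columns because $q\log p=o(n)$.

Within $J_0$, the coordinate $u_i$ has density proportional to $f(t)e^{-N(t-a_i)^2/2}$, where $a_i=a-z_i\in[1/2,N]$. Integrating over $[a_i+1,a_i+2]$ bounds the normalizing constant below by $e^{-N(3+K(1))}$. Hence, for suitable constants $c_1,C_1$, the regions $|t|<c_1$ and $|t-a_i|>C_1$ contribute $O(e^{-N})$ to $E_{J_0}(1+|\omega(u_i)|)$. For $t\ge c_1$, the density at $-t$ is at most $e^{-c_1N}$ times that at $t$. It follows that
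$$E_{J_0}\omega(u_i)\ge ca^{-1-2\zeta}-C/N.$$
By (5), $E_{J_0}v_i=E_{J_0}\omega(u_i)-z_i$. Therefore
$$E_{J_0}g_j=\frac{1-1/\kappa}{\sqrt s}\sum_{i\in J_0}E_{J_0}v_i+z_j\ge c\sqrt s\,a^{-1-2\zeta}-o(1)\to\infty .$$
Lemma 2 gives $\Pi(J_0)\le e^{-N}$. ∎

### 3.3 Proof of Lemma 1

For $t>0$, let $R(t)=\{t^2/2+K(t)+\rho\}/t$. This function is strictly convex. The equation $R'(t)=0$ reads $t^{2+2\zeta}=2+1/\zeta+2\rho t^{2\zeta}$. By (2), $R$ is strictly decreasing on $(0,u_*]$.

Write the marginal posterior density of $u_j$ within $J$ as $f(t)\Lambda(t)$, where
$$\Lambda(t)=\frac1{M_J}\int e^{-NL(u)}\Big|_{u_j=t}\ \prod_{i\in J\setminus\{j\}}f(u_i)\,du_i .$$
The function $u_j^2/2-L(u)$ is convex in $u_j$. By Hölder's inequality,
$$\Psi(t)=N^{-1}\log\Lambda(t)+t^2/2+\rho$$
is also convex, however many modes the other coordinates have. Since $\Lambda(0)=M_{J\setminus\{j\}}/M_J$, the hypothesis and (1) give $\Psi(0)\le\eta+o(1)$.

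Fix $a'\in(a,u_*)$. Because $f\Lambda$ is a density, it is at most $1/(u_*-a')$ at some $t_1\in[a',u_*]$. This gives $\Psi(t_1)\le t_1R(t_1)+o(1)$. By convexity,
$$\Psi(t)\le tR(a')+\eta+o(1),\qquad 0<t\le a .$$
On this interval, $t\{R(t)-R(a')\}\ge c_1t^{-2\zeta}$ for some $c_1>0$ independent of $\eta$. Consequently
$$f(t)\Lambda(t)=C_Nt^{-r-1}e^{N\{\Psi(t)-tR(t)\}}\le t^{-r-1}\exp\{-N(c_1t^{-2\zeta}-\eta-o(1))\}.$$
Multiplying by $1+t^{-2-4\zeta}$ and integrating over $(0,a]$ gives at most $\exp\{-N(c_1a^{-2\zeta}-\eta-o(1))\}$. The negative half-line is treated in the same way. Any $\eta<\min(1,c_1a^{-2\zeta}/3)$ proves the lemma. ∎

### 3.4 Proof of Theorem 1

We test strong convexity against the failure of all single moves. Comparisons of this kind are used for deterministic algorithms by Zhang (2011) and Liu and Barber (2020). Lemma 1 and identity (5) make the comparison possible for a multimodal integral, with no loss in the constant.

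Choose $a<u_*$ such that $4\varepsilon:=1/\kappa-a^{-2-2\zeta}>0$, and take $\eta$ from Lemma 1. Suppose that $J\ne J_0$ and that no deletion multiplies $\Pi(J)$ by more than $e^{\eta N}$. Let $V=E_J\|v\|^2$. Lemma 1 gives
$$V\ge a^2m/2+|D|\ge c(1+m).$$
Strong convexity gives $v^T(g-z)\ge\|v\|^2/\kappa$. Take expectations and use (4), (5) and $|J|/N=o(V)$. We obtain
$$(1/\kappa-o(1))V\le\sum_{j\in J}E_J[v_j\omega(u_j)]-\sum_{j\in D}u_j^0E_Jg_j.\tag{6}$$

For $j\in T$ we have $v_j\omega(u_j)\le|u_j|^{-2\zeta}$. Splitting at $|u_j|=a$ and using Lemma 1 gives
$$E_J[v_j\omega(u_j)]\le a^{-2-2\zeta}E_Jv_j^2+e^{-\eta N}.$$

For $j\in J\cap J_0$ we claim that
$$v_j\omega(u_j)\le\varepsilon v_j^2+\frac{\sigma_j^2+\omega(u_j)^2\mathbf 1\{|u_j|\le a\}}{4\varepsilon}.$$
This is the arithmetic–geometric mean inequality when $|u_j|\le a$ or $|u_j|\ge|u_j^0|/2$. In the remaining range $\omega$ is bounded and $|v_j|\ge|u_j^0|/2\to\infty$, so the first term suffices. By Lemma 1, the expectations of the last term sum to at most $C\sum_j\sigma_j^2+Cse^{-\eta N}=o(1)$.

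Substitution into (6) yields, for large $n$,
$$\sum_{j\in D}|u_j^0|\,|E_Jg_j|\ge2\varepsilon V.$$
Thus $D$ is nonempty. Let $\gamma=\max_{j\in D}|E_Jg_j|$. The sum $\sum_{j\in D}|u_j^0|$ is at most $V/\min_j|u_j^0|$, and also at most $\sqrt{sV}$. Hence
$$\gamma\ge2\varepsilon\min_j|u_j^0|\to\infty,\qquad \gamma^2\ge4\varepsilon^2V/s .$$
If $|J|<q$, Lemma 2 supplies an addition. If $|J|=q$, some $i\in T$ has $E_Ju_i^2\le V/(q-s)=o(\gamma^2)$, and Lemma 2 supplies a swap. This proves the existence of $J^+$.

The spectral gap follows by the weighted path method of Zhou and Chang (2023) and Chang and Zhou (2024). Iterating $J\mapsto J^+$ gives a path $J=J^{(0)},J^{(1)},\dots$ that ends at $J_0$. For any function $\psi$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}_\Pi\psi\le\sum_J\Pi(J)\{\psi(J)-\psi(J_0)\}^2\le\sum_J\Pi(J)\sum_i2^{i+1}\{\psi(J^{(i)})-\psi(J^{(i+1)})\}^2 .$$
A given $J'$ equals $J^{(i)}$ for at most $(2pq)^i$ models $J$, and each of them has $\Pi(J)\le e^{-i\eta N}\Pi(J')$. Once $4pqe^{-\eta N}\le1/2$, the right side is at most
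$$4\sum_{J\ne J_0}\Pi(J)\{\psi(J)-\psi(J^+)\}^2 .$$
Each move $J\to J^+$ has probability at least $1/(4pq)$. The gap is therefore at least $1/(16pq)$, and $t_{\rm mix}\le\lceil16pq\log(4/\min_J\Pi(J))\rceil$ (Levin and Peres, 2017, Chapter 12).

It remains to bound $\min_J\Pi(J)$. In the proof of Lemma 2, integrate over $1\le|t|\le2$ with the same choice of sign. This shows that every addition multiplies $\Pi$ by at least $e^{-CN}$, so $\Pi(J)\ge e^{-CNq}\Pi(\emptyset)$. Also $M_{J_0}\le e^{-NL(u^0)+o(N)}$ and $L(0)-L(u^0)\le1+\|u^0\|_1^2$. Together with (1) and Proposition 1, these bounds give
$$-\log\min_J\Pi(J)\le CN(q+\|u^0\|_1^2),$$
which proves (3). ∎

To verify Remark 3, restrict every integral to an orthant. Identity (5) and the proof of Lemma 1 are unchanged. Lemma 2 holds with the sign chosen in its proof. A wrong sign on a true variable forces $V\ge1$, so the argument above applies to every signed model other than the true one. Finally, the negative log integrand on an orthant has Hessian
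$$N\nabla^2L+\operatorname{diag}\{N(1+2\zeta)|u_j|^{-2-2\zeta}-(r+1)u_j^{-2}\}.$$
It is positive definite for large $N$, because $u_j^{-2}\le1+|u_j|^{-2-2\zeta}$.

### 3.5 Proof of Theorem 2

We begin with an observation that is also used for Theorem 3. Let $B$ be disjoint from $J_0$, with $k=|B|\ge q/3$. For a small $\varepsilon>0$, define
$$\mathcal S=\{J:\varepsilon k\le|B\setminus J|\le2\varepsilon k\}.$$
Suppose a model $J^*$ with $|B\setminus J^*|<\varepsilon k$ satisfies
$$\Pi(\mathcal S)\le e^{-2cNq}\,\Pi(J^*).\tag{7}$$
Start an $(\varepsilon/3)$-local chain from its invariant distribution conditioned on $J^*$. By invariance, it is in $\mathcal S$ at any given time with probability at most $\Pi(\mathcal S)/\Pi(J^*)$. It must visit $\mathcal S$ before $J_0$. Hence it reaches $J_0$ within $e^{cNq}$ steps with probability at most $e^{-cNq}$. Since $\Pi(J_0)\to1$, inequality (7) implies $t_{\rm mix}\ge e^{cNq}$.

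We also need the quantity
$$\Delta(\phi)=(1-\phi)F'(\phi)-F(\phi)-\rho=\frac{\phi^\alpha}2\Big(\frac1\phi-2-\frac1\zeta-2\rho\phi^{-\alpha}\Big).$$
By (2), it is positive exactly when $\phi<1/\kappa_*$.

Now fix $\phi\in(1/\kappa,1/\kappa_*)$. Put $k=\lfloor q/2\rfloor$ and $\chi=q^{-1/4}$, and let $e_l\in\mathbb R^l$ be the unit vector with equal positive entries. Choose the columns in $J_0\cup B$ so that their Gram matrix, divided by $n$, is
$$G=\begin{pmatrix}\frac12\mathrm I_s&\chi e_se_k^T\\ \chi e_ke_s^T&\mathrm I_k-(1-\phi)e_ke_k^T\end{pmatrix}.$$
The eigenvalues of $G$ lie in $[1/\kappa,1]$ for large $n$. As in Section 3.2, choose the other columns orthogonal to these, with sparse eigenvalues in $[1/2,1]$. Then (B) holds.

**Part (a).** Let $J\in\mathcal S$ and $|B\setminus J|=dk$. Lemma 3(a) applies with $\lambda_j=\phi+(1-\phi)d-\chi$ on $B\cap J$, and $\lambda_j=0$ on the other false variables. A Taylor expansion in $d$ gives
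$$\frac1{Nk}\log\frac{\Pi(J)}{\Pi(J_0)}\le-\{\rho+F(\phi)+d\Delta(\phi)\}+O(\varepsilon^2)+o(1).$$
If $J^*=J_0\cup B'$ with $B'\subseteq B$ and $|B'|/k\to1$, Lemma 3(b) gives
$$\frac1{Nk}\log\frac{\Pi(J^*)}{\Pi(J_0)}\ge-\{\rho+F(\phi)\}-o(1).\tag{8}$$
Since $\Delta(\phi)>0$ and there are $e^{o(Nq)}$ models, (7) follows for a small fixed $\varepsilon$.

**Part (b).** Here (C) holds. It suffices to show that the sampler reaches such a $J^*$ before $J_0$.

For $J\subseteq J_0\cup B$, let $L_J$ be the minimum of $L$ over vectors supported on $J$. The minimizer has $\|v\|\le Cq^2\sqrt s$, because $L_J\le L(0)$. Moreover,
$$N^{-1}\log M_J=-L_J+O(q).\tag{9}$$
The upper bound is immediate. For the lower bound, integrate over the box in which every selected coordinate of the minimizer is moved away from zero by between 1 and 2.

Suppose $J_0\not\subseteq J$. At the minimizer, put $w=e_k^Tv_B$, $y=e_s^Tv_{J_0}$ and $\mu=\{\chi y-(1-\phi)w\}/\sqrt k$. Then
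$$g_i=v_i+\mu+z_i\quad(i\in B),\qquad g_j=v_j/2+\chi w/\sqrt s+z_j\quad(j\in J_0).$$
The bound on $\|v\|$ shows that $\mu=o(q^2)$, and that $g_j=-(1/2+o(1))q^2$ for $j\in D$. Since $g$ vanishes on $J$,
$$|w|\le\sqrt k(|\mu|+1),\qquad |y|\ge q^2/\sqrt s-2\chi|w|-2.$$
Combining these with $\chi|y|\le\sqrt k|\mu|+|w|$ gives
$$|\mu|+1\ge\chi q^2/(3\sqrt{sk})\ge q^{3/4}/3.$$

Adding a variable $i$ lowers $L_J$ by between $g_i^2/2$ and $\kappa g_i^2/2$. A true variable therefore lowers it by at least $q^4/9$. A variable of $B$ lowers it by at least $cq^{3/2}$ and at most $o(q^4)$. By (1) and (9), both kinds of addition are always accepted.

The following proposals have acceptance probability at most $e^{-cN}$: a deletion, the exchange of a selected true variable for a variable of $B$, and any move that brings in a variable outside $J_0\cup B$. For the last case, orthogonality shows that such a variable $j$ multiplies $M_J$ by at most
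$$\int f(t)e^{-N(z_jt+t^2/4)}\,dt\le e^{-cN}.$$

Suppress these proposals until the first time $t_0$ at which the model contains $J_0$. This changes the first $p^2$ steps with probability at most $p^2e^{-cN}\to0$. When $i$ true variables are missing, their number cannot rise, and it falls with probability between $i/(4p)$ and $i/p$. Comparison with sums of independent geometric variables gives $Et_0=o(p^2)$. Since $s\to\infty$, it also gives $t_0/p\to\infty$ in probability.

Let $A_t$ be the number of variables of $B$ absent at time $t$. Before $t_0$, it falls by one with probability $A_t/(4p)$. It rises only when the number of missing true variables falls, and so at most $s$ times. Hence
$$E[A_t\mathbf 1\{t\le t_0\}]\le ke^{-t/(4p)}+s,\qquad A_{t_0}\le A_t+s\quad(t\le t_0).$$
Taking $t$ to be a large multiple of $p$ shows that $A_{t_0}/k\to0$ in probability. The state at time $t_0$ therefore satisfies (7), and the Markov property completes the proof. ∎

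### 3.6 Proof of Theorem 3

The assumptions imply $q=o(n)$ and $\log p=o(n)$. All squared column norms are then $n(1+o(1))$. We may take $c_U=1+o(1)$, which affects none of the assumptions.

Let $\phi=I^{-1}(\delta)\in(0,1)$. We use the standard estimate
$$P(\chi_n^2\le nx)=e^{-nI(x)+o(n)},$$
which is uniform on compact subsets of $(0,1]$. We also use that an $l\times l'$ standard Gaussian matrix has norm above $\sqrt l+\sqrt{l'}+t$ with probability at most $e^{-t^2/2}$.

For fixed $y\in(0,1]$, there are $e^{n(y\delta+o(1))}$ supports of size $(y+o(1))q$. A net of fixed mesh on each unit sphere has $e^{o(n)}$ points, and the corresponding submatrices all have norm $O(\sqrt n)$. A union bound therefore gives
$$\min_{|J|\le(y+o(1))q}\lambda_{\min}(X_J^TX_J/n)\ge I^{-1}(y\delta)-o_P(1).\tag{10}$$
With $y=1$, condition (B) holds for every $\kappa>1/\phi$. Proposition 1 gives consistency, and Theorem 1 gives (a).

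For (b) we have $\phi<1/\kappa_*$. Put $k=q-s$, and write $Z_S=|S|^{-1/2}\sum_{j\in S}X_j$ for nonempty $S$.

**Step 1: a cancelling block exists.** We show that the minimum of $\|Z_B\|^2/n$, over $k$-sets disjoint from $J_0$, converges to $\phi$ in probability. The lower bound is (10). For the upper bound we combine a truncated second moment with concentration, a device due to Frieze (1990). Gamarnik and Zadik (2022) use related moment calculations in sparse regression.

Fix $\phi'\in(\phi,1)$ and a small $\eta>0$. Form $k$ disjoint groups of $\lfloor(p-s)/k\rfloor$ false variables. Consider the $e^{n\delta+o(n)}$ sets $B$ that contain one variable from each group. Put $w_x=1-(1-\phi')x-\eta$. Call $B$ *good* if $\|Z_B\|^2\le n\phi'$ and $\|Z_S\|^2\ge nw_{|S|/k}$ for every nonempty $S\subseteq B$.

Let $e_B=\mathbf 1_B/\sqrt k$. In an orthonormal basis beginning with $e_B$, the matrix $X_{B\cup J_0}$ consists of $Z_B$ and $q-1$ independent Gaussian columns. Hence, conditionally on any $Z_B$ with $\|Z_B\|^2\le n$,
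$$\Big\|\tfrac1nX_{B\cup J_0}^TX_{B\cup J_0}-\mathrm I_q+\big(1-\tfrac1n\|Z_B\|^2\big)e_Be_B^T\Big\|\le\eta/2\tag{11}$$
except with probability $e^{-c(\eta)n}$. If (11) holds and $\|Z_B\|^2/n\in[\phi'-\eta/2,\phi']$, then $B$ is good. The number $W$ of good sets thus has
$$EW=e^{n\{\delta-I(\phi')\}+o(n)}.$$

Let $B\cap B'=S$ with $|S|=xk>0$. Given $X_B$, the probability that $\|Z_{B'}\|^2\le n\phi'$ is a nonincreasing function of $\|Z_S\|$. Its mean is $P(\chi_n^2\le n\phi')$. When $B$ is good, it is therefore at most
$$\frac{P(\chi^2_n\le n\phi')}{P(\chi_n^2\le nw_x)}\le\exp\{-n(1-x)I(\phi')+C\eta n+o(n)\}.$$
Here we used $I(w_x)\le xI(\phi')+C\eta$, which follows from convexity. For $S=\emptyset$ the final bound holds by independence.

There are $2^k=e^{o(n)}$ choices of $S$, and at most $e^{n(1-x)\delta+o(n)}$ sets $B'$ for each. Since $\delta>I(\phi')$, we get $EW^2\le(EW)^2e^{C\eta n+o(n)}$. As $\eta$ is arbitrary,
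$$P\big(\min_B\|Z_B\|\le\sqrt{n\phi'}\big)\ge e^{-o(n)}.$$
The minimum is a 1-Lipschitz function of $X$. Gaussian concentration shows that it is at most $\sqrt{n\phi'}+o_P(\sqrt n)$. Let $\phi'\downarrow\phi$.

**Step 2: geometry of the minimizing block.** Let $P_B$ project onto the span of $X_{B\cup J_0}$. For a fixed $B$, the remaining columns are independent of $P_B$. The Gaussian norm bound and a union bound give
$$\|P_BX_U\|^2/n\le2\delta|U|/k+\eta\quad\text{for all $U$ disjoint from $B\cup J_0$ with }|U|\le k,\tag{12}$$
except with conditional probability $e^{-c(\eta)n}$.

The expected number of $k$-sets that have $\|Z_B\|^2\le n\phi'$ and violate (11) or (12) is at most $e^{n\{\delta-I(\phi')-c(\eta)+o(1)\}}$. This tends to zero when $\phi'$ is close enough to $\phi$. From now on let $B$ be the minimizing set of Step 1. It satisfies (11) and (12) with $\eta=o(1)$. In particular, (8) holds for $J^*=J_0\cup B$.

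**Step 3: neither deletions nor swaps lead out.** Let $J\in\mathcal S$, with $|B\setminus J|=dk$. Put $U=J\setminus(B\cup J_0)$ and $|U|=yk$. The bound $|J|\le q$ gives $0\le y\le d+o(1)$.

For $v$ supported on $J\cup J_0$, let $A=\|X(v-v_U)\|/\sqrt n$. By (11),
$$A^2\ge\{\phi+(1-\phi)d-o(1)\}\|v_B\|^2.$$
By (10) and (12), there is $\nu_\varepsilon$, tending to zero with $\varepsilon$, such that
$$\begin{aligned}\|Xv\|^2/n&\ge A^2+(1-\nu_\varepsilon)\|v_U\|^2-2\sqrt{2\delta y+o(1)}\,A\|v_U\|\\&\ge\Big(1-\frac{2\delta y}{1-\phi}-o(1)\Big)A^2+(\phi-\nu_\varepsilon)\|v_U\|^2 .\end{aligned}$$
Up to $o(1)$ terms, Lemma 3(a) thus applies with
$$\lambda_j=\{\phi+(1-\phi)d\}\Big(1-\frac{2\delta y}{1-\phi}\Big)\ \text{ on }B\cap J,\qquad\lambda_j=\phi-\nu_\varepsilon\ \text{ on }U.$$
Expanding in $d$ and $y$ and comparing with (8), we find
$$\frac1{Nk}\log\frac{\Pi(J^*)}{\Pi(J)}\ge d\Delta(\phi)+y\Big\{\rho+F(\phi)-\frac{2\delta\phi F'(\phi)}{1-\phi}\Big\}-C\varepsilon(\varepsilon+\nu_\varepsilon)-o(1).$$

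The leading expression is affine in $y$. At $y=0$ it equals $d\Delta(\phi)>0$. At $y=d$ it equals
$$\frac{dF'(\phi)}{1-\phi}\{(1-\phi)^2-2\delta\phi\}=\frac{dF'(\phi)}{1-\phi}(1-\phi+\phi\log\phi)>0,$$
where we used $\delta=I(\phi)$. Since $d\ge\varepsilon$, the right side is bounded below by a positive constant when $\varepsilon$ is small and fixed. Summing over the $e^{o(Nq)}$ models gives (7), and hence (b). ∎

## 4 Conclusion

The kernel of a nonlocal prior determines which designs allow its posterior to be explored by local moves. Under the usual model priors, the critical condition number is $2+1/\zeta$, and for Gaussian covariates it corresponds to a critical bound on the model size. The scale mixture of Bian and Wu raises this number from 3 to 4. Increasing the scale hyperparameter leaves it unchanged, whereas a model penalty of order $N$ can raise it to any desired level.

Our results do not cover the critical case $\kappa=\kappa_*$ or the regime in which $N$ is comparable to $\log p$. They also leave open whether, for Gaussian covariates above the threshold, a sampler started at the empty model avoids the traps.

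## References

Bian, Y. and Wu, H.-H. (2017). A note on nonlocal prior method. arXiv:1702.07778.

Chang, H. and Zhou, Q. (2024). Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Mathematics*, 81, 171–175.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Annals of Statistics*, 50, 880–903.

Johnson, V. E. (2013). On numerical aspects of Bayesian model selection in high and ultrahigh-dimensional settings. *Bayesian Analysis*, 8, 741–758.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society B*, 72, 143–170.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. *Journal of the American Statistical Association*, 107, 649–660.

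Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 9, 899–933.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proceedings of FOCS*, 57–68.

Rossell, D. and Telesca, D. (2017). Nonlocal priors for high-dimensional estimation. *Journal of the American Statistical Association*, 112, 254–265.

Shin, M., Bhattacharya, A. and Johnson, V. E. (2018). Scalable Bayesian variable selection using nonlocal prior densities in ultrahigh-dimensional settings. *Statistica Sinica*, 28, 1053–1078.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics*, 44, 2497–2532.

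Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 57, 4689–4708.

Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Annals of Statistics*, 51, 1058–1085.

Zhou, Q., Yang, J., Vats, D., Roberts, G. O. and Rosenthal, J. S. (2022). Dimension-free mixing for high-dimensional Bayesian variable selection. *Journal of the Royal Statistical Society B*, 84, 1751–1784.
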